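# Sharp Limits of Inference for Matrix Variate Skew-t Regression with Damped Exponential Correlation and Random Visit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The REGMVST model of Liu, Srivastava and Bandyopadhyay gives irregular longitudinal data matrix-variate skew-t errors with correlation $\rho_1^{|s-t|^{\rho_2}}$. It requires $\rho_2<1$ for numerical reasons. We determine how much accuracy becomes available without this restriction. We assume $N$ independent subjects, i.i.d. visit times with a continuous density on a bounded interval, visit counts with an exponential moment, covariates with fresh variation at every visit, and no measurement error.

For $\rho_2\in(0,2]$, the minimax rate for the regression coefficients is $\sqrt N$ exactly when $\rho_2<1$. Our main results concern the endpoint $\rho_2=2$, where the distribution of the number of visits sets the rate. The rate is $N(\log N)^{m-2}$ when the largest possible count is $m$. It is $N\exp\{(c_*+o(1))(\log N)^{2/3}\}$, with an explicit $c_*$, for shifted Poisson counts, and it exceeds every power of $N$ for shifted negative binomial counts. Maximum likelihood on a compact parameter set attains these rates up to a factor $(\log N)^3$. If the fitted $\rho_2$ is confined to a compact subset of $(0,1)$, maximum likelihood never improves on $\sqrt N$.

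We also find the minimax separation for testing $\rho_2=2$ under the three count distributions. For largest count $m\ge3$, it is $N^{-2(m-2)/(m-1)}$.

**Keywords:** Damped Exponential Correlation, Gaussian Kernel, Irregular Longitudinal Data, Minimax Lower Bound, Matrix-Variate Distribution

## 1 Introduction

Patients in observational studies differ in how often and when they are seen. Liu et al. (2025) accommodate both features in their REGMVST model. It combines the matrix-variate skew-t distribution (Gallaugher and McNicholas, 2017) with the damped exponential correlation (DEC) of Muñoz et al. (1992). Their asynchronous ECME algorithm makes likelihood inference feasible for very large numbers of subjects.

Two choices limit the scope of that work. First, the damping exponent is kept below one to avoid nearly singular matrices, although DEC is a valid correlation function up to $\rho_2=2$. Second, the information matrices are derived for a row covariance shared by all subjects. The simulations instead use a Poisson number of random visit times and draw new covariates at each visit. In such a design, a nearly singular correlation matrix means that some contrast of a subject's responses has almost no noise but still depends on the regression coefficients. We ask how much these subjects can contribute.

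Under assumptions A1 and A2 of Section 2, which describe designs of this kind, we make three contributions.

1. We prove a minimax lower bound for the regression coefficients at every $\rho_2\in(0,2]$ and show that it is attained. At $\rho_2=2$, we obtain the exact order for bounded visit counts. For Poisson and geometric-tailed counts, we obtain the exact leading constant in the exponential factor.

2. We quantify the cost of the restriction. On compact parameter sets, the unrestricted maximum likelihood estimator (MLE) is optimal up to a logarithmic factor. The restricted MLE cannot converge faster than $\sqrt N$.

3. We determine how close to 2 the damping exponent can be while remaining distinguishable from 2. With $q$ covariates, a rate-optimal test needs the responses of only $q+1$ subjects.

The benefit of covariates that are rougher than the errors is familiar in spatial statistics. Bolin and Wallin (2024) and Datta and Stein (2025) study when a slope can be estimated consistently from one increasingly dense realization, the latter through local differencing. Qaqish et al. (2026) obtain minimax rates for the variance, length scale and nugget of a Gaussian-kernel process. Our setting has many short realizations, and rare configurations of visits determine the rates. For $\rho_2<2$, these configurations are close pairs. That part of our analysis is elementary and resembles regression with heavy-tailed regressors (Davis and Wu, 1997). At $\rho_2=2$, pairs no longer give the optimal rate once subjects can have three visits.

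The closest technical precedent is Yarotsky (2013, Theorem 2). He compares the variance of a Gaussian-kernel process, given $k$ of its values, with a product of squared distances, and we borrow his use of divided differences. His two bounds differ by a factor $e^{3k}$. The decisive subjects in a Poisson design have $k\asymp(\log N)^{2/3}$, so this gap is as large as the term we seek, and Lemma 6 supplies the sharper bounds needed. Barthelmé and Usevich (2021) describe kernel eigenvalues as a fixed configuration shrinks, whereas our configurations involve many scales and a growing number of points.

Section 2 specifies the model and the rates. Section 3 treats estimation, Section 4 treats testing, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Statistical Model

### 2.1 Regression Model

Subject $i=1,\dots,N$ has $n_i$ visits at times $\mathbf t_i$, covariates $\mathbf X_i\in\mathbb R^{n_i\times q}$, and responses $\mathbf Y_i\in\mathbb R^{n_i\times p}$. Subjects are i.i.d., and

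$$
\mathbf Y_i=\mathbf X_i\boldsymbol\beta+W_i\mathbf 1\mathcal A+\sqrt{W_i}\,\mathbf V_i,\qquad (\boldsymbol\Sigma_i)_{jk}=\rho_1^{|t_{ij}-t_{ik}|^{\rho_2}}. \tag{1}
$$

Here $\mathcal A$ is a row vector of skewness parameters. Given the design $(n_i,\mathbf t_i,\mathbf X_i)$, the variables $W_i\sim\text{Inverse-Gamma}(\nu/2,\nu/2)$ and $\operatorname{vec}\mathbf V_i\sim\mathcal N(\mathbf 0,\boldsymbol\Psi\otimes\boldsymbol\Sigma_i)$ are independent.

The parameter $\boldsymbol\vartheta=(\boldsymbol\beta,\mathcal A,\boldsymbol\Psi,\nu,\rho_1,\rho_2)$ lies in $\Theta=\mathcal B\times\mathcal H\times[\underline\rho,2]$, where $0<\underline\rho<1$ and $\mathcal B$ is a closed ball of positive radius. The set $\mathcal H$ is compact and convex, and its elements satisfy $\boldsymbol\Psi\succ0$, $\nu>0$ and $0<\rho_1<1$. We write $\ell(\boldsymbol\vartheta)$ for the observed data log likelihood.

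A *contrast* is a unit vector orthogonal to $\mathbf 1$. If the contrast $\mathbf v_i$ depends only on the visit times, then

$$
\mathbf v_i^\top(\mathbf Y_i-\mathbf X_i\boldsymbol\beta)=(W_i\,\mathbf v_i^\top\boldsymbol\Sigma_i\mathbf v_i)^{1/2}\,\mathbf Z_i^\top, \tag{2}
$$

where $\mathbf Z_i\sim\mathcal N(\mathbf 0,\boldsymbol\Psi)$ is independent of $W_i$ and the design. Thus contrasts remove the skewness.

We can remove $\boldsymbol\beta$ as well. Select $q+1$ subjects and vectors $\mathbf v_i\perp\mathbf 1$ using the visit times. Then use the design to choose a unit vector $\mathbf a\in\mathbb R^{q+1}$ with $\sum_i a_i\mathbf v_i^\top\mathbf X_i=\mathbf 0$. Write $\mathbf e_j$ for the coordinate vectors. Given the design and the $W_i$,

$$
T=\sum_i a_i\mathbf v_i^\top\mathbf Y_i\mathbf e_1\sim\mathcal N\Big(0,\ \Psi_{11}\sum_i a_i^2W_i\,\mathbf v_i^\top\boldsymbol\Sigma_i\mathbf v_i\Big). \tag{3}
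$$

### 2.2 Visit Design

The distribution of the design does not depend on $\boldsymbol\vartheta$, and time is measured in units of the follow-up window. Unmarked norms are Euclidean or Frobenius norms. We make two assumptions.

**A1.** The count satisfies $n_i\ge2$ and has a finite exponential moment. Given $n_i$, the unsorted visit times are i.i.d. with a continuous density $f$ on $[0,1]$.

**A2.** There are $C_0,c_0>0$ such that $\mathbb E(\|\mathbf X_i\|^2\mid\mathbf t_i)\le C_0n_i$ and

$$
\mathbb P(|\mathbf v^\top\mathbf X_i\mathbf u-z|>c_0\mid\mathbf t_i)\ge c_0
$$

for all unit vectors $\mathbf v,\mathbf u$ and all real $z$.

By the Paley–Zygmund inequality, A2 holds if the rows of $\mathbf X_i$ are conditionally independent, with uniformly bounded fourth moments and uniformly positive definite covariances. It excludes covariates that are constant or smooth in time. The simulation design of Liu et al. (2025) satisfies A1 and A2 once its visit times are truncated to a compact interval on which the Bernoulli covariate is nondegenerate.

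At $\rho_2=2$, we consider three distributions for the count.

- **(B)** The count is bounded, and its largest possible value is $m\ge2$.
- **(P)** The count satisfies $n_i-2\sim\text{Poisson}(\lambda)$ with $\lambda>0$, as in Liu et al. (2025).
- **(G)** The count has a geometric tail: $k^{-1}\log\mathbb P(n_i=k)\to-\tau\in(-\infty,0)$. Shifted negative binomial counts are an example.

### 2.3 The Rates

Put $L=\log N$ and

$$
c_*=\frac32\left\{\frac{2\lambda^2\|f\|_\infty^2}{\log(1/\rho_1)}\right\}^{1/3}.
$$

Table 1 defines the estimation rate $r_N$ and the testing rate $s_N$.

| Case | $r_N$ | $s_N$ |
|---|---|---|
| $0<\rho_2<1$ | $N^{1/2}$ | |
| $\rho_2=1$ | $(NL)^{1/2}$ | |
| $1<\rho_2<2$ | $N^{\rho_2/2}$ | |
| $\rho_2=2$, (B) | $NL^{m-2}$ | $N^{2(m-2)/(m-1)}$, for $m\ge3$ |
| $\rho_2=2$, (P) | $N\exp(c_*L^{2/3})$ | $r_N^2$ |
| $\rho_2=2$, (G) | $\exp\{L\log L/(2\tau)\}$ | $r_N^2$ |

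*Table 1: Rates for estimating $\boldsymbol\beta$ and for testing $\rho_2=2$.*

In the last two rows, we determine the argument of the exponential up to a factor $1+o(1)$. To express this, fix any $\delta\in(0,1)$. Define $r_N^\pm$ by multiplying that argument by $1\pm\delta$, and set $s_N^\pm=(r_N^\pm)^2$. In the other rows, $r_N^\pm=r_N$ and $s_N^\pm=s_N$.

## 3 Estimation of the Regression Coefficients

Throughout this section, A1 and A2 hold and the true values of the parameters other than $\boldsymbol\beta$ are fixed.

### 3.1 The Lower Bound

The complete data information for $\operatorname{vec}\boldsymbol\beta$ from one subject is $\boldsymbol\Psi^{-1}\otimes\mathbf X_i^\top\boldsymbol\Sigma_i^{-1}\mathbf X_i$. Our first result bounds what any estimator can extract from it.

**Theorem 1.** *In each case of Table 1, if $\epsilon_Nr_N^+\to0$, then every entry $\beta_{jk}$ satisfies*

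$$
\inf_{\hat{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta\in\mathcal B}\ \mathbb P\big(|\hat\beta_{jk}-\beta_{jk}|>\epsilon_N\big)\to1 .
$$

*This remains true if the estimator is given $W_1,\dots,W_N$ and all other parameters.*

### 3.2 Estimators That Attain the Bound

Besides the MLE, we use the weighted least absolute deviation estimator

$$
\check{\boldsymbol\beta}\in\arg\min_{\mathbf b\in\mathbb R^{q\times p}}\sum_i\frac{\|\mathbf v_i^\top(\mathbf Y_i-\mathbf X_i\mathbf b)\|_1}{\max(\zeta_i,\zeta_*)}. \tag{4}
$$

Its contrasts and weights follow one of two rules.

1. For $\rho_2<2$, take $\mathbf v_i=(\mathbf e_1-\mathbf e_2)/\sqrt2$, $\zeta_i=|t_{i1}-t_{i2}|^{\rho_2/2}$ and $\zeta_*=N^{-\rho_2/2}$.
2. For $\rho_2=2$ under (B), keep only the subjects with $n_i=m$. Let $\mathbf v_i$ be the normalized coefficient vector of the divided difference at $\mathbf t_i$. Take $\zeta_i=\prod_{k=2}^m|t_{ik}-t_{i1}|$ and $\zeta_*=1/r_N$.

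**Theorem 2.** *The following statements hold uniformly in $\boldsymbol\beta\in\mathcal B$.*

*(a) In each case of Table 1, any maximizer of $\ell$ over $\Theta$ satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(L^3/r_N^-)$.*

*(b) In the first four cases, $\|\check{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(1/r_N)$. A two-stage version of (4), which requires no knowledge of $\boldsymbol\vartheta$ or $m$, has the same rate.*

Because $\delta$ is arbitrary, the factor $L^3$ can be dropped in the last two cases. Theorem 1 is therefore sharp in every row.

The three endpoint rates have different sources. A subject with visits at distances $d_1,\dots,d_k$ from a further visit has a contrast whose noise scale is at most about

$$
\{2\log(1/\rho_1)\}^{k/2}\,d_1\cdots d_k\big/\sqrt{k!}.
$$

Under (B), the logarithms count the ways in which the product can be small. Under (G), the factorial dominates. Under (P), the two effects balance at $k\asymp L^{2/3}$.

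### 3.3 The Restricted Maximum Likelihood Estimator

Write $\boldsymbol\phi=(\mathcal A,\boldsymbol\Psi,\nu,\rho_1,\rho_2)$, and let $\mathcal K$ be a nonempty compact subset of $\mathcal H\times(0,1)$. For instance, $(\rho_1,\rho_2)$ may range over the finite grid of Liu et al. (2025). The true $\boldsymbol\phi$ need not belong to $\mathcal K$.

**Theorem 3.** *Let $\boldsymbol\beta$ be interior to $\mathcal B$, and let $(\tilde{\boldsymbol\beta},\tilde{\boldsymbol\phi})$ maximize $\ell$ over $\mathcal B\times\mathcal K$. If $\epsilon_N\sqrt N\to0$, then $\mathbb P(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|\le\epsilon_N)\to0$.*

The restriction thus costs at least a factor of order $r_N^-/\sqrt N$. This factor diverges in every case of Table 1 with $\rho_2\ge1$.

## 4 Testing the Damping Exponent

Since the rates change abruptly at $\rho_2=2$, we ask how well this value can be recognized. For $0<\epsilon\le2-\underline\rho$, define the minimax testing risk

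$$
\mathcal R_N(\epsilon)=\inf_\varphi\Big\{\sup_{\boldsymbol\vartheta\in\Theta:\,\rho_2=2}\mathbb E\varphi+\sup_{\boldsymbol\vartheta\in\Theta:\,\rho_2\le2-\epsilon}\mathbb E(1-\varphi)\Big\},
$$

where $\varphi$ ranges over all tests.

**Theorem 4.** *Assume A1 together with (P), (G), or (B) with $m\ge3$. Evaluate $s_N^\pm$ at the smallest $\rho_1$ allowed by $\mathcal H$. Then $\mathcal R_N(\epsilon_N)\to1$ if $\epsilon_Ns_N^+\to0$, and $\mathcal R_N(\epsilon_N)\to0$ if $\epsilon_Ns_N^-\to\infty$. The second limit is achieved by a test based on (3).*

Three visits give separation $N^{-1}$, four give $N^{-4/3}$, and five give $N^{-3/2}$. No bounded count reaches $N^{-2}$, whereas Poisson counts go beyond it. Under (B), the estimator and the test also rely on different subjects. The estimator gains from visits spread over many scales, while the test uses $m$ visits clustered at the single scale $N^{-1/(m-1)}$.

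## 5 Conclusion

Under A1 and A2, the boundary $\rho_2=1$, introduced for numerical stability, is also the point where $\sqrt N$ ceases to be the optimal rate. Table 1 gives the gain available beyond it, and Theorem 3 shows that the restricted MLE obtains none of that gain.

The fast rates depend on the absence of measurement error in (1). A nugget added to $\boldsymbol\Sigma_i$ would bound its inverse, and the proof of Theorem 1 would then give the limit $\sqrt N$. The periodontal analysis of Liu et al. (2025) estimates $\rho_2=0.1$, so our results do not suggest a gain for those data. The last two rows of Table 1 are asymptotic statements and should not be used as numerical approximations. Finally, Theorems 2(a) and 3 concern global maximizers. We have not studied whether an asynchronous algorithm can reach them efficiently when a few subjects carry most of the information.

## Appendix A: Bounds for DEC Matrices

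Write $\alpha=\rho_2$, $\theta=\log(1/\rho_1)$ and $\kappa=\sqrt{2\theta}$. Positive constants $c,C$ may change from line to line, and they never depend on $N$ or the realized design. For one subject, let $d$ be the smallest gap between visits, and put

$$
U=n\|\boldsymbol\Sigma^{-1}\|_{\rm op},\qquad \sigma^2=\min\{\mathbf v^\top\boldsymbol\Sigma\mathbf v:\mathbf v\text{ is a contrast}\}.
$$

A two-point contrast shows that $\sigma\le1$.

**Lemma 5.** *If $0<\alpha<2$, then $\lambda_{\min}(\boldsymbol\Sigma)\ge(2-\alpha)\min(2,\theta)\,d^\alpha/16$. If $\alpha\le1$, then also $\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1\le n$.*

*Proof.* Let $a=\alpha/2$, and let $S$ be positive stable with $\mathbb Ee^{-uS}=e^{-u^a}$. Then

$$
e^{-\theta|t|^\alpha}=\mathbb E\exp(-\theta^{1/a}St^2),
$$

so $\boldsymbol\Sigma$ is a mixture of Gaussian correlation matrices. When $\theta^{1/a}Sd^2\ge2$, the off-diagonal row sums of such a matrix are at most $2\sum_{k\ge1}e^{-2k^2}<1/2$. Hence $\lambda_{\min}(\boldsymbol\Sigma)\ge\mathbb P(S>x)/2$ for $x=\max(1,2\theta^{-1/a}d^{-2})$.

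The variable $S$ is a sum of positive jumps. The number of jumps exceeding $x$ is Poisson with mean $x^{-a}/\Gamma(1-a)\ge(1-a)x^{-a}$. Therefore $\mathbb P(S>x)\ge(1-a)x^{-a}/2$. The first claim follows from $x^{-a}\ge\min(1,\theta/2)d^\alpha$.

For $\alpha\le1$, the correlation function is convex on $[0,\infty)$ and decreases from 1 to 0. It is therefore a mixture of the functions $(1-|t|/h)_+$ (Pólya, 1949). Each of these is the probability that two points at distance $|t|$ share a cell of a randomly shifted grid of mesh $h$. Thus, for every vector $\mathbf v$,

$$
\mathbf v^\top\boldsymbol\Sigma\mathbf v=\mathbb E\sum_{\text{cells}}\Big(\sum_{j:\,t_j\in\text{cell}}v_j\Big)^2\ge\frac{(\mathbf 1^\top\mathbf v)^2}{n}.
$$

Taking $\mathbf v=\boldsymbol\Sigma^{-1}\mathbf 1$ gives the second claim. ∎

**Lemma 6.** *Let $\alpha=2$. Fix a visit $j$, and let $J$ denote a subset of the other visits.*

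*(a) We have*

$$
\{(\boldsymbol\Sigma^{-1})_{jj}\}^{1/2}\le\sum_J\sqrt{|J|!}\prod_{l\in J}(\kappa|t_l-t_j|)^{-1}.
$$

*(b) For every $\kappa'>\kappa$, there is $C=C(\kappa,\kappa')$ such that every nonempty $J$ satisfies*

$$
\sigma\le\frac{C}{\sqrt{|J|!}}\prod_{l\in J}(\kappa'|t_l-t_j|).
$$

*Proof.* For any origin $t_0$, put $u_l=\kappa(t_l-t_0)$. The standard power series expansion of the Gaussian kernel (see Steinwart et al., 2006) gives

$$
\mathbf v^\top\boldsymbol\Sigma\mathbf v=\sum_{r\ge0}\frac{M_r^2}{r!},\qquad M_r=\sum_lv_le^{-u_l^2/2}u_l^r. \tag{5}
$$

We take $t_0=t_j$.

(a) Write $\prod_{l\ne j}(1-u/u_l)=\sum_rp_ru^r$. This polynomial equals 1 at $u_j=0$ and vanishes at the other nodes. Hence

$$
|v_j|=\Big|\sum_rp_rM_r\Big|\le(\mathbf v^\top\boldsymbol\Sigma\mathbf v)^{1/2}\sum_r\sqrt{r!}\,|p_r|.
$$

Now use $(\boldsymbol\Sigma^{-1})_{jj}=\sup_{\mathbf v}v_j^2/\mathbf v^\top\boldsymbol\Sigma\mathbf v$ and $|p_r|\le\sum_{|J|=r}\prod_{l\in J}|u_l|^{-1}$.

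(b) Let $k=|J|$. Choose $\mathbf v$ so that $\sum_lv_le^{-u_l^2/2}g(u_l)$ is the divided difference of $g$ at the nodes indexed by $J\cup\{j\}$. Then $|v_j|=\prod_{l\in J}|u_l|^{-1}$, and $M_r=0$ for $r<k$. Since $|u_l|\le\kappa$, the mean value theorem for divided differences gives $|M_{k+r}|\le\binom{k+r}{r}\kappa^r$. Consequently,

$$
B:=\sum_r\frac{|M_r|}{\sqrt{r!}}\le\frac1{\sqrt{k!}}\sum_{r\ge0}\binom{k+r}{r}^{1/2}\frac{\kappa^r}{\sqrt{r!}}\le\frac{C(\kappa'/\kappa)^k}{\sqrt{k!}}.
$$

The last step uses $\binom{k+r}{r}\le x^{-k}(1-x)^{-r}$ with $x=(\kappa/\kappa')^2$.

By (5), $\mathbf v^\top\boldsymbol\Sigma\mathbf v\le B^2$. Also $\mathbf 1^\top\mathbf v=\sum_rM_{2r}/(2^rr!)$ and $\sqrt{(2r)!}\le2^rr!$, so $|\mathbf 1^\top\mathbf v|\le B$. The vector $\mathbf v'=\mathbf v-(\mathbf 1^\top\mathbf v)\mathbf e_j$ is orthogonal to $\mathbf 1$ and satisfies

$$
\mathbf v'^\top\boldsymbol\Sigma\mathbf v'\le4B^2,\qquad\|\mathbf v'\|\ge|v_j|-B.
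$$

If $B\le|v_j|/2$, this yields $\sigma\le4B/|v_j|$. Otherwise the same bound follows from $\sigma\le1$. ∎

## Appendix B: Extreme Subjects in a Random Design

We first record some consequences of A1. Given one visit time, the distances to the other visits are independent, with densities at most $2\|f\|_\infty$. For each $f_0\in(0,\|f\|_\infty)$, there are a nondegenerate interval $I$ and $h>0$ such that the $h$-neighborhood of $I$ lies in $[0,1]$ and $f\ge f_0$ on it.

A product of $k$ independent uniform variables on $(0,1)$ has density $\log^{k-1}(1/x)/(k-1)!$. Conditioning on $t_1$ therefore gives, for fixed $k\le n-1$,

$$
\text{the density of }\prod_{l=2}^{k+1}|t_l-t_1|\text{ at }x\ \asymp\ \log^{k-1}(1/x). \tag{6}
$$

The upper bound holds on $(0,1)$ and the lower bound holds near zero.

The contrasts in (4) satisfy

$$
\sigma_i^2\le\mathbf v_i^\top\boldsymbol\Sigma_i\mathbf v_i\le C\zeta_i^2. \tag{7}
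$$

For the first rule, this follows from $1-e^{-x}\le x$. For the second, the divided difference of $e^{\mathrm i\omega t}$ has modulus at most $|\omega|^{m-1}/(m-1)!$. Integration against the spectral law $\mathcal N(0,\kappa^2)$ bounds the quadratic form before normalization. The coefficient at $t_{i1}$ has modulus $1/\zeta_i$, which gives (7).

**Lemma 7.** *Under A1, in each case of Table 1, $\sum_{i=1}^NU_i=O_P\{(r_N^+)^2\}$.*

*Proof.* Suppose first that $\alpha<2$. Lemma 5 gives $U\le Cn\sum_{j<l}|t_j-t_l|^{-\alpha}$. With probability at least $1-C\eta$, no subject has a gap below $\eta/N$. The pairs at distance at least $\eta/N$ contribute an expected total of at most

$$
CN\int_{\eta/N}^1x^{-\alpha}\,dx\le C_\eta r_N^2.
$$

Markov's inequality proves the claim.

For $\alpha=2$, we bound the operator norm by the trace and use Lemma 6(a):

$$
\sqrt U\le\sqrt n\sum_j\sum_{J\not\ni j}\sqrt{|J|!}\prod_{l\in J}(\kappa|t_l-t_j|)^{-1}. \tag{8}
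$$

*Case (B).* By (6) and (8), $\mathbb P(\sqrt U>y)\le Cy^{-1}\log^{m-2}y$ for $y\ge2$. For fixed $M$ and large $N$, it follows that

$$
N\,\mathbb P(\sqrt U>Mr_N)\le C/M,\qquad N\,\mathbb E(U;\sqrt U\le Mr_N)\le CMr_N^2.
$$

Truncation and Markov's inequality finish this case.

*Case (P).* Put $z=2\lambda\|f\|_\infty/\kappa$, so that $c_*=\frac32z^{2/3}$. Let $\eta=z^{2/3}L^{-1/3}$ and $s=1-\eta$, which lies in $(0,1)$ for large $N$. Then

$$
\mathbb E\{(\kappa|t_l-t_j|)^{-s}\mid t_j\}\le b:=2\|f\|_\infty\kappa^{-s}/\eta.
$$

A Poisson variable $P$ with mean $\lambda$ satisfies $\mathbb E\{g(P)\binom Pk\}=(\lambda^k/k!)\,\mathbb Eg(P+k)$. Together with Pascal's rule, this gives $\mathbb E\{n^2\binom{n-1}k\}\le C(k+1)^3\lambda^k/k!$.

Raise (8) to the power $s$, use subadditivity, and apply the Cauchy–Schwarz inequality. For every $x>1$,

$$
\mathbb EU^{s/2}\le C\sum_{k\ge0}(k+1)^3\frac{(\lambda b)^k}{\sqrt{k!}}\le C_x\exp(x\lambda^2b^2/2).
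$$

Since $\lambda b\sim z/\eta$, we get $\log\mathbb EU^{s/2}\le(\frac12+o(1))(zL)^{2/3}$. Finally, $(\sum_iU_i)^{s/2}\le\sum_iU_i^{s/2}$. By Markov's inequality, with probability tending to one,

$$
\frac12\log\sum_iU_i\le\frac{L+\log\mathbb EU^{s/2}+\log L}{1-\eta}\le L+(c_*+o(1))L^{2/3}.
$$

*Case (G).* With probability tending to one, $\max_in_i\le(1+\delta/2)L/\tau$. By (8),

$$
\sqrt U\le n^{3/2}\sqrt{n!}\,\max_j\prod_{l\ne j}\{1+(\kappa|t_l-t_j|)^{-1}\}.
$$

Given $n$, the square root of each product has mean at most $C^n$. A union bound shows that all these products in the sample are at most $e^{CL}$, with probability tending to one. On both events,

$$
\tfrac12\log\sum_iU_i\le(1+\delta/2)\frac{L\log L}{2\tau}+CL.
$$

This proves the last case. ∎

**Lemma 8.** *Assume A1, and let $\Phi(x)=\mathbb E\min(1,x^2/\sigma^2)$.*

*(a) In each case of Table 1, $N\Phi(L^3/r_N^-)\ge cL^3$ for large $N$.*

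*(b) Let $\alpha=2$, with $m\ge3$ in case (B). The $(q+1)$th smallest of the ratios $\sigma_i/d_i$ is $O_P\{(s_N^-)^{-1/2}\}$.*

*Proof.* For small $x$, the bound $\sigma\le1$ gives $\Phi(x)\ge x^2$. By (6) and (7), $\Phi(x)\ge cx^{2/\alpha}$ for $1<\alpha<2$, and $\Phi(x)\ge cx\log^{m-2}(1/x)$ for $\alpha=2$ under (B). This proves (a) in the first four cases.

For (b) under (B), let $R=(M/N)^{1/(m-1)}$. With probability at least $cM/N$, a subject has $m$ visits whose range is at most $R$ and whose gaps are at least $R/(2m)$. Such a subject has $\sigma/d\le CR^{m-2}$ by (7). The probability of seeing at least $q+1$ of them tends to one as $N\to\infty$ and then $M\to\infty$.

Under (P) and (G), since $d\le1$, both claims follow from

$$
N\,\mathbb P(\sigma\le d/r_N^-)\ge L^3\quad\text{for large }N. \tag{9}
$$

*Case (G).* Let $k=\lfloor(1-\delta/2)L/\tau\rfloor$. Then $N\mathbb P(n=k+1)=N^{\delta/2+o(1)}$. Given $n=k+1$, we have $d\ge k^{-3}$ with probability tending to one. On this event, Lemma 6(b) gives $\log(d/\sigma)\ge\frac12k\log k-Ck$, which proves (9).

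*Case (P).* Fix $\kappa'>\kappa$, and take $f_0,I,h$ as at the start of this appendix. Put

$$
z'=\frac{2\lambda f_0}{\kappa'},\qquad k=\lfloor(z'L)^{2/3}\rfloor,\qquad A=L+k\log(2\lambda f_0hL)-2\log k!-L^{1/2}.
$$

Note that $A=L+O(L^{2/3}\log L)$. Consider subjects with $n=k+1$ and $t_1\in I$ whose other visits are at $t_1\pm he^{-y_l}$, $l=1,\dots,k$. We require $\mathbf y\in(0,\infty)^k$ to satisfy

$$
A\le\sum_ly_l\le A+1,\qquad\max_ly_l\le L^{1/2},\qquad\min_{l\ne l'}|y_l-y_{l'}|\ge L^{-2}. \tag{10}
$$

The first condition defines a set of volume at least $A^{k-1}/(k-1)!$. The other two remove a vanishing fraction of it. Indeed, under the uniform law on the simplex $\sum_ly_l=a$, with $a\in[A,A+1]$,

$$
\mathbb P(y_1>L^{1/2})=(1-L^{1/2}/a)^{k-1}\le e^{-cL^{1/6}},
$$

$$
\mathbb P(|y_1-y_2|<L^{-2})\le L^{-2}\,\mathbb E\frac1{y_1+y_2}=\frac{k-1}{aL^2}.
$$

Union bounds over the $k$ coordinates and the at most $k^2$ pairs both tend to zero.

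Given $t_1\in I$, each $y_l$ has density at least $2f_0he^{-y}$ on $(0,\infty)$, counting both signs. The probability $\pi_N$ of such a subject therefore satisfies

$$
\begin{aligned}
\log(N\pi_N)&\ge L-A+k\log(2\lambda f_0hA)-2\log k!-O(\log L)\\
&=L^{1/2}-O(L^{1/3}\log L).
\end{aligned}
$$

In particular, $N\pi_N\ge L^3$ for large $N$.

For these subjects, (10) gives $d\ge hL^{-2}e^{-L^{1/2}}$, and Lemma 6(b) gives $\sigma\le C(\kappa'h)^ke^{-A}/\sqrt{k!}$. By Stirling's formula,

$$
\begin{aligned}
\log(d/\sigma)&\ge L+k\log(z'L)-\tfrac32\log k!-O(L^{1/2})\\
&=L+\tfrac32(z'L)^{2/3}-O(L^{1/2}).
\end{aligned}
$$

Taking $f_0$ close to $\|f\|_\infty$ and $\kappa'$ close to $\kappa$ proves (9). ∎

## Appendix C: Proofs of Theorems 1, 2 and 3

### C.1 Proof of Theorem 1

Condition on the design and the $W_i$. The responses are then Gaussian. Changing one entry of $\boldsymbol\beta$ by $x$ produces a Kullback–Leibler divergence of at most $Cx^2I_N$, where

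$$
I_N=\sum_iW_i^{-1}\|\mathbf X_i\|^2\|\boldsymbol\Sigma_i^{-1}\|_{\rm op}.
$$

Since $\mathbb EW_i^{-1}=1$, the mean of $I_N$ given the visit times is at most $C_0\sum_iU_i$. Lemma 7 yields $I_N=O_P\{(r_N^+)^2\}$.

We may assume $\epsilon_N>0$. Fix $K$, and take $K$ points of $\mathcal B$ that differ only in entry $(j,k)$, with spacing $3\epsilon_N$. By Pinsker's inequality, the total variation distance between any two of the resulting laws is at most

$$
\mathbb E\min(1,CK\epsilon_N\sqrt{I_N})=o(1).
$$

The $K$ events on which $\hat\beta_{jk}$ lies within $\epsilon_N$ of the respective points are disjoint. One of them therefore has probability at most $1/K+o(1)$ under its own law. Let $K\to\infty$. ∎

### C.2 Proof of Theorem 2(a)

We follow the Hellinger affinity method of Le Cam (1973). For one subject and any parameter value, write

$$
\mathbf E=\mathbf Y-\mathbf X\boldsymbol\beta,\qquad\chi=\nu+\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf E\boldsymbol\Psi^{-1}\mathbf E^\top),\qquad\psi=(\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1)\,\mathcal A\boldsymbol\Psi^{-1}\mathcal A^\top.
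$$

The conditional density of $W$ is proportional to $w^{-(\nu+np)/2-1}e^{-(\chi/w+\psi w)/2}$. Let $a$ and $b$ be the conditional means of $W$ and $1/W$. The law decreases stochastically in $\psi$, so $a\le\chi/(\nu+np-2)$. Integration by parts gives $\chi b=\nu+np+\psi a$. Since $np\ge2$,

$$
a\le\frac\chi\nu,\qquad\frac{\nu+np}\chi\le b\le\frac{\nu+np+\psi}\nu. \tag{11}
$$

*Step 1: discretization.* With probability tending to one, all subjects have $n_i\le CL$, $d_i\ge N^{-2}$ and $\|\mathbf X_i\|+\|\mathbf Y_i\|\le N^C$. We claim that on this event $\lambda_{\min}(\boldsymbol\Sigma_i)\ge e^{-CL^2}$ throughout $\Theta$.

For $\alpha=2$, Lemma 6(a) gives a lower bound $\lambda_0=e^{-CL^2}$. The entries of $\boldsymbol\Sigma_i$ have uniformly bounded derivatives in $(\rho_1,\rho_2)$. Hence the bound $\lambda_0/2$ holds whenever $2-\alpha\le c\lambda_0/n_i$. Lemma 5 covers the remaining values of $\alpha$, which proves the claim.

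Each subject's complete data score is now bounded by $e^{CL^2}(W+1/W)$. The observed data score is its conditional mean, and differentiation under the integral is valid because $\nu+np>2$. By (11), $\ell$ is $e^{CL^2}$-Lipschitz on $\Theta$. Consequently, there is a deterministic net of $\Theta$, of size at most $e^{CL^2}$, that contains a point $\boldsymbol\vartheta'$ with

$$
\ell(\boldsymbol\vartheta')\ge\ell(\boldsymbol\vartheta)-1,\qquad\|\boldsymbol\beta'-\hat{\boldsymbol\beta}\|\le e^{-L^2}.
$$

Here $\boldsymbol\vartheta$ is the true parameter.

*Step 2: separation.* Fix $\boldsymbol\vartheta'\in\Theta$, and let $H^2$ be one minus the Hellinger affinity between the laws of one subject under $\boldsymbol\vartheta$ and $\boldsymbol\vartheta'$. Let $\mathbf u$ be the longest column of $\boldsymbol\beta'-\boldsymbol\beta$, say column $k$. Let $\mathbf v$ be a contrast attaining $\sigma$ for the true $\boldsymbol\Sigma$.

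Condition on the design. By (2), the event $\{\mathbf v^\top(\mathbf Y-\mathbf X\boldsymbol\beta')\mathbf e_k>0\}$ has probability exactly $1/2$ under $\boldsymbol\vartheta'$, whatever its other components are. Under $\boldsymbol\vartheta$, its probability differs from $1/2$ by at least $c\min(1,|\mathbf v^\top\mathbf X\mathbf u|/\sigma)$. One minus the affinity is at least half the squared total variation distance. Averaging over the design and using A2 gives

$$
H^2\ge c\,\Phi(\|\boldsymbol\beta'-\boldsymbol\beta\|).
$$

Markov's inequality, applied to the square root of the likelihood ratio, yields

$$
\mathbb P\{\ell(\boldsymbol\vartheta')\ge\ell(\boldsymbol\vartheta)-1\}\le e^{1/2-NH^2}.
$$

By Lemma 8(a), the sum of these probabilities over net points with $\|\boldsymbol\beta'-\boldsymbol\beta\|\ge L^3/r_N^-$ is at most $e^{CL^2-cL^3}\to0$. Since $e^{-L^2}=o(1/r_N^-)$, the result follows. No constant depends on $\boldsymbol\beta\in\mathcal B$. ∎

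### C.3 Proof of Theorem 2(b)

The criterion (4) separates over columns, so fix one column. Put $\mathbf x_i=\mathbf X_i^\top\mathbf v_i$ and $w_i=1/\max(\zeta_i,\zeta_*)$, with $w_i=0$ for discarded subjects. Let $\xi_i$ be the corresponding entry of (2). The estimation error minimizes the convex function

$$
G(\mathbf u)=\sum_iw_i\big(|\xi_i-\mathbf x_i^\top\mathbf u|-|\xi_i|\big),
$$

whose law does not depend on $\boldsymbol\beta$.

By (6) and A2, $N\mathbb E(w^2\|\mathbf x\|^2)\le Cr_N^2$. Each summand of $G$ is a 1-Lipschitz function of $w_i\mathbf x_i^\top\mathbf u$ that vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
\mathbb E\sup_{\|\mathbf u\|\le M/r_N}|G(\mathbf u)-\mathbb EG(\mathbf u)|\le\frac{4M}{r_N}\{N\mathbb E(w^2\|\mathbf x\|^2)\}^{1/2}\le CM. \tag{12}
$$

Given the design, $\xi$ is symmetric. By (2) and (7),

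$$
\mathbb E(|\xi-x|-|\xi|)=\int_0^{|x|}\mathbb P(|\xi|\le y)\,dy\ge c|x|\min(1,|x|/\zeta).
$$

Assumption A2 then gives $\mathbb EG(\mathbf u)\ge cN\|\mathbf u\|\,\mathbb E\{w\min(1,\|\mathbf u\|/\zeta)\}$.

Let $\|\mathbf u\|=M/r_N$ with $M\ge2$ fixed. For $\alpha\le1$, restrict the last expectation to $|t_1-t_2|\ge N^{-1/2}$. For $\alpha>1$, restrict it to $1/r_N\le\zeta\le M/r_N$. For large $N$, (6) gives

$$
\mathbb EG(\mathbf u)\ge cM\times
\begin{cases}
M,&\alpha\le1,\\
M^{2/\alpha-1}-1,&1<\alpha<2,\\
\log M,&\alpha=2.
\end{cases}
$$

The last factor diverges with $M$ in all three cases. By (12), $G$ is positive on the sphere $\|\mathbf u\|=M/r_N$ with probability tending to one as $N\to\infty$ and then $M\to\infty$. Since $G$ is convex and $G(\mathbf 0)=0$, every minimizer then lies inside the sphere.

For the two-stage version, split the sample in half. In the first half, take the first $q+1$ subjects with $N^{-1/2}\le|t_{i1}-t_{i2}|\le2N^{-1/2}$. They exist with probability tending to one. Form $T$ in (3) with $\mathbf v_i=\mathbf e_1-\mathbf e_2$. Then $\log|T|=-\alpha L/4+O_P(1)$, so

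$$
\hat\alpha:=-4L^{-1}\log|T|=\alpha+O_P(1/L).
$$

Apply (4) to the second half. If $\hat\alpha\le2-L^{-1/2}$, use the first rule with $\hat\alpha$ in place of $\rho_2$. Otherwise use the second rule, with $m$ replaced by the largest count in the first half.

With probability tending to one, the correct rule is selected, together with the correct $m$ when it is needed. Under the first rule, the weights differ from $w_i$ by a factor of at most $CN^{|\hat\alpha-\alpha|/2}=O_P(1)$ in either direction. The preceding argument therefore applies conditionally on the first half. ∎

### C.4 Proof of Theorem 3

We may assume $\epsilon_N>0$. The score for $\boldsymbol\beta$ is

$$
\mathbf S(\boldsymbol\beta,\boldsymbol\phi)=\sum_i\mathbf X_i^\top\boldsymbol\Sigma_i^{-1}(b_i\mathbf E_i-\mathbf 1\mathcal A)\boldsymbol\Psi^{-1}.
$$

Let $\bar\alpha<1$ be the largest damping exponent in $\mathcal K$. Lemma 5 and (11) give $b_i\le Cn_i$ and $\|\boldsymbol\Sigma_i^{-1}\|_{\rm op}\le Cd_i^{-\bar\alpha}$ on $\mathcal K$. Jensen's inequality, in the form of the usual EM minorization, then shows that

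$$
\ell(\boldsymbol\beta'+\boldsymbol\Delta,\boldsymbol\phi)\ge\ell(\boldsymbol\beta',\boldsymbol\phi)+\langle\mathbf S(\boldsymbol\beta',\boldsymbol\phi),\boldsymbol\Delta\rangle-\tfrac12B_N\|\boldsymbol\Delta\|^2 \tag{13}
$$

for all $\boldsymbol\beta'$, $\boldsymbol\Delta$ and $\boldsymbol\phi\in\mathcal K$. Here $B_N=C\sum_in_i\|\mathbf X_i\|^2d_i^{-\bar\alpha}$, which has mean $O(N)$.

Let $\boldsymbol\phi^*$ maximize $\ell(\boldsymbol\beta,\cdot)$ over $\mathcal K$ at the true $\boldsymbol\beta$. We choose it as a measurable function of the visit times and the true errors $\mathbf E_i$. Put $\mathbf S^*=\mathbf S(\boldsymbol\beta,\boldsymbol\phi^*)$.

Suppose that $B_N\le MN$ and $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|\le\epsilon_N$. For large $N$, the point $\tilde{\boldsymbol\beta}$ is interior, so its score vanishes. By (13),

$$
\ell(\boldsymbol\beta,\boldsymbol\phi^*)\ge\ell(\boldsymbol\beta,\tilde{\boldsymbol\phi})\ge\ell(\tilde{\boldsymbol\beta},\tilde{\boldsymbol\phi})-\tfrac12MN\epsilon_N^2.
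$$

A step of length $\epsilon_N$ from $\boldsymbol\beta$ along $\mathbf S^*$ gives, again by (13),

$$
\ell(\tilde{\boldsymbol\beta},\tilde{\boldsymbol\phi})\ge\ell(\boldsymbol\beta,\boldsymbol\phi^*)+\epsilon_N\|\mathbf S^*\|-\tfrac12MN\epsilon_N^2.
$$

Together these force $\|\mathbf S^*\|\le MN\epsilon_N$. It remains to show that this event is unlikely.

We have $(\mathbf S^*\boldsymbol\Psi^*)_{11}=\sum_i\mathbf g_i^\top\mathbf X_i\mathbf e_1$, where $\mathbf g_i$ is the first column of $\boldsymbol\Sigma_i^{-1}(b_i\mathbf E_i-\mathbf 1\mathcal A)$ at $\boldsymbol\phi^*$. Condition on all times and errors. Then the $\mathbf g_i$ are fixed, while the $\mathbf X_i$ are independent and still satisfy A2.

For a large fixed $K$, the event

$$
n_i\le K,\qquad d_i\ge1/K,\qquad\|\mathbf E_i\|\le K,\qquad|(\mathbf E_i)_{11}-(\mathbf E_i)_{21}|\ge1/K
$$

has positive probability. On it, (11) gives $b_i\ge c$ uniformly over $\mathcal K$. Since $\|\boldsymbol\Sigma_i\|_{\rm op}\le K$, we get $\|\mathbf g_i\|\ge b_i/(\sqrt2K^2)\ge c_1>0$. With probability tending to one, this holds for at least $cN$ subjects.

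For a fixed length, let $Q(\xi)$ be the largest probability that $\xi$ falls in a closed interval of that length. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent variables satisfy

$$
Q\Big(\sum_i\xi_i\Big)\le C\Big[\sum_i\{1-Q(\xi_i)\}\Big]^{-1/2}.
$$

Take the length $2c_0c_1$. By A2, the conditional probability that $(\mathbf S^*\boldsymbol\Psi^*)_{11}$ falls in any such interval is at most $C/\sqrt N$. Thus

$$
\mathbb P(\|\mathbf S^*\|\le MN\epsilon_N)\le C(1+MN\epsilon_N)/\sqrt N+o(1)\to0.
$$

Finally, $\mathbb P(B_N>MN)\le C/M$, and $M$ is arbitrary. ∎

## Appendix D: Proof of Theorem 4

Let $\bar\kappa$ be the largest value of $\kappa$ allowed by $\mathcal H$.

### D.1 The Test

Compute $\sigma_i$ and a minimizing contrast $\bar{\mathbf v}_i$ with $\alpha=2$ and $\kappa=\bar\kappa$. Select the $q+1$ subjects with the smallest ratios $\sigma_i/d_i$, and let $\xi_N$ be the largest selected ratio. Form $T$ in (3) with $\mathbf v_i=\bar{\mathbf v}_i/d_i$. Reject when $|T|>(\xi_N^2\epsilon_N)^{1/4}$.

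Under the null hypothesis, comparison of the normal spectral densities gives $\boldsymbol\Sigma(\kappa)\preceq(\bar\kappa/\kappa)\boldsymbol\Sigma(\bar\kappa)$. Hence $\mathbf v_i^\top\boldsymbol\Sigma_i\mathbf v_i\le C\xi_N^2$. Under the alternative, Lemma 5 and $d_i^\alpha\ge d_i^2$ give $\mathbf v_i^\top\boldsymbol\Sigma_i\mathbf v_i\ge c\epsilon_N$.

The selected $W_i$ are independent of the design, and both they and their reciprocals are uniformly tight over $\Theta$. By (3), $|T|/\xi_N$ is uniformly tight under the null, and $\sqrt{\epsilon_N}/|T|$ is uniformly tight under the alternative. If $\epsilon_Ns_N^-\to\infty$, Lemma 8(b) gives $\xi_N^2/\epsilon_N\to0$ in probability. Both error probabilities therefore tend to zero uniformly.

### D.2 The Lower Bound Under (P) and (G)

Compare $\alpha=2$ with $\alpha=2-\epsilon$, where $\epsilon=\epsilon_N$. Keep the other parameters fixed with $\kappa=\bar\kappa$, and reveal the $W_i$. Denote the two row correlation matrices by $\boldsymbol\Sigma$ and $\boldsymbol\Sigma'$, and put

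$$
\boldsymbol\Delta=\boldsymbol\Sigma^{-1/2}(\boldsymbol\Sigma'-\boldsymbol\Sigma)\boldsymbol\Sigma^{-1/2}.
$$

Given the design and $W$, one subject's two laws are Gaussian with the same mean. Diagonalizing $\boldsymbol\Delta$ shows that their squared Hellinger distance is at most

$$
C\min(1,\|\boldsymbol\Delta\|^2). \tag{14}
$$

Every entry of $\boldsymbol\Sigma'-\boldsymbol\Sigma$ is $O(\epsilon)$, so $\|\boldsymbol\Delta\|\le C\epsilon U$. The conditional squared Hellinger distance for the whole sample is therefore at most $C(\epsilon\sum_iU_i)^2$. By Lemma 7, this tends to zero in probability when $\epsilon s_N^+\to0$. Hence the total variation distance tends to zero, and $\mathcal R_N(\epsilon)\to1$.

### D.3 The Lower Bound Under (B)

We use the same two hypotheses, but we need a sharper bound on $\boldsymbol\Delta$. Constants may now depend on $m$.

Sort the times as $t_1<\dots<t_n$, and put $R=t_n-t_1$. Let $d_{j,1}\le\dots\le d_{j,n-1}$ be the distances from $t_j$ to the other visits. Define

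$$
\Pi=\min_j\prod_{r=2}^{n-1}d_{j,r}\le1.
$$

The nearest distance is omitted from each product, and $\Pi=1$ when $n=2$.

Fix any vector $\mathbf v$ with $\mathbf v^\top\boldsymbol\Sigma\mathbf v=1$. Put $F_k=\sum_{j\le k}v_j$, and let $\mu$ be the signed measure with density $F_k$ on $(t_k,t_{k+1})$, for $1\le k<n$.

*Step 1: the size of $\mu$.* We claim that

$$
|F_n|\le C,\qquad|\mu(\mathbb R)|\le C,\qquad|F_k|(t_{k+1}-t_k)\le C/\Pi. \tag{15}
$$

Let $P$ be a polynomial of degree less than $m$ with coefficients bounded by $B$. Interpolate $P(t)e^{\theta t^2}$ at the visits by a polynomial $\tilde P$ of degree less than $n$. By Newton's formula and the mean value theorem, the coefficients of $\tilde P$ are bounded by $CB$. Identity (5) with $t_0=0$ then gives

$$
\Big|\sum_jv_jP(t_j)\Big|=\Big|\sum_jv_je^{-\theta t_j^2}\tilde P(t_j)\Big|\le CB. \tag{16}
$$

The choices $P=1$ and $P=t_n-t$ prove the first two bounds in (15).

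For the third, let $P$ interpolate the values $(t_{k+1}-t_k)\mathbf 1\{j\le k\}$ at the points $t_j$. The consecutive first-order divided differences of these values are $0$ or $-1$. A consecutive divided difference of order $r\ge2$ vanishes unless its nodes include $t_k$ and $t_{k+1}$. In that case, its nodes span at least $d_{k,r}$. By induction, its modulus is at most

$$
2^{r-1}\Big/\prod_{l=2}^rd_{k,l}\le C/\Pi.
$$

Thus $P$ has coefficients bounded by $C/\Pi$, and (16) completes the proof of (15).

*Step 2: the perturbation.* Put $D(t)=e^{-\theta|t|^{2-\epsilon}}-e^{-\theta t^2}$. For $u>0$, the third derivative of $e^{-\theta u^\alpha}$ is

$$
\{-\theta\alpha(\alpha-1)(\alpha-2)u^{\alpha-3}+3\theta^2\alpha^2(\alpha-1)u^{2\alpha-3}-\theta^3\alpha^3u^{3\alpha-3}\}e^{-\theta u^\alpha}.
$$

The last two terms have bounded $\alpha$-derivatives for $u\in(0,1]$ and $\alpha\in[7/4,2]$. Hence $|D'''(u)|\le C\epsilon u^{-1-\epsilon}$.

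Fix a small $\eta\in(0,1/2)$, and let $\epsilon\le\eta/2$. For $0<u\le R\le1$, integration gives

$$
|D''(u)-D''(R)|\le C\epsilon u^{-\epsilon}\log(R/u)\le C\epsilon R^{-\epsilon}(R/u)^\eta. \tag{17}
$$

Since $D''(1)=O(\epsilon)$ and $D'(0)=0$, the case $R=1$ also gives $|D''(u)|\le C\epsilon u^{-\eta}$ and $|D'(u)|\le C\epsilon$.

The function $D$ is even, $D(0)=0$, and $D'$ is absolutely continuous. Summation by parts in both indices yields

$$
\mathbf v^\top(\boldsymbol\Sigma'-\boldsymbol\Sigma)\mathbf v=-2F_n\int D'(s-t_n)\,\mu(ds)-\iint D''(s-t)\,\mu(ds)\mu(dt).
$$

By (15), the first term is $O(\epsilon/\Pi)$. In the second term, add and subtract $D''(R)$. The constant part is $D''(R)\mu(\mathbb R)^2=O(\epsilon R^{-\eta})$. For the remainder, use (15), (17), and the fact that the average of $|s-t|^{-\eta}$ over a product of two gaps is at most $Cd^{-\eta}$. On the event $R\ge e^{-1/\epsilon}$, taking the supremum over $\mathbf v$ gives

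$$
\|\boldsymbol\Delta\|\le C\epsilon(R^{-\eta}+\Lambda),\qquad\Lambda=\Pi^{-2}(R/d)^\eta. \tag{18}
$$

The excluded event has probability $O(e^{-1/\epsilon})$, and $\mathbb ER^{-2\eta}<\infty$.

*Step 3: the tail of $\Lambda$.* If $n=2$, then $\Lambda=1$. Let $n\ge3$, and put $\gamma_n=(n-1)/\{2(n-2)\}$.

Write $t_j=t_1+Rx_j$, where $0=x_1<\dots<x_n=1$. This change of variables has Jacobian $R^{n-2}$, and $\Lambda(\mathbf t)=R^{-2(n-2)}\Lambda(\mathbf x)$. The density of the sorted times is bounded, so integration over $t_1$ and $R$ gives

$$
\mathbb P(\Lambda>y\mid n)\le Cy^{-\gamma_n}\int\Lambda(\mathbf x)^{\gamma_n}\,dx_2\cdots dx_{n-1}. \tag{19}
$$

We show that the integral is finite. In the configuration $\mathbf x$, the largest distance from any point lies in $[1/2,1]$. Among the remaining $n-2$ distances, omitting the smallest does not decrease the geometric mean. Therefore

$$
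\prod_{r=2}^{n-1}d_{j,r}\ge\frac12\prod_{l\ne j}|x_l-x_j|^{(n-3)/(n-2)}.
$$

Because $(n-1)(n-3)=(n-2)^2-1$, it follows that

$$
\Pi(\mathbf x)^{-2\gamma_n}\le C\sum_j\prod_{l\ne j}|x_l-x_j|^{-1+1/(n-2)^2}.
$$

Every exponent exceeds $-1$. Integrating first over the free coordinates other than $x_j$ shows that each product has an integrable power greater than one. Moreover, $d(\mathbf x)^{-a}$ is integrable for every $a<1$. By Hölder's inequality, the integral in (19) is finite for all $3\le n\le m$ once $\eta$ is small enough.

*Step 4: conclusion.* For $3\le n\le m$, we have $\gamma_m\le\gamma_n\le1$. Hence (19) implies $\mathbb E\min(1,\epsilon^2\Lambda^2)\le C\epsilon^{\gamma_m}$. By (14) and (18), the squared Hellinger distance between the two laws of the whole sample is at most

$$
CN\epsilon^{\gamma_m}=C(\epsilon s_N)^{\gamma_m}.
$$

This tends to zero when $\epsilon s_N\to0$, so $\mathcal R_N(\epsilon)\to1$. ∎

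## References

Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42. arXiv:1910.14067.

Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Davis, R. A. and Wu, W. (1997). M-estimation for linear regression with infinite variance. *Probability and Mathematical Statistics*, 17.

Gallaugher, M. P. B. and McNicholas, P. D. (2017). A matrix variate skew-t distribution. *Stat*, 6.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, Q., Srivastava, S., and Bandyopadhyay, D. (2025). Asynchronous distributed ECME algorithm for matrix variate non-Gaussian responses. arXiv:2510.20147.

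Muñoz, A., Carey, V., Schouten, J. P., Segal, M., and Rosner, B. (1992). A parametric family of correlation structures for the analysis of longitudinal data. *Biometrics*, 48.

Pólya, G. (1949). Remarks on characteristic functions. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*.

Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications*, 6.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52.

Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56. arXiv:1109.1320.
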